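# Offline Soft-Q-learning Without a Multiplier Model Requires Nearly Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline RL can dispense with Bellman completeness if the learner models a Lagrange multiplier in addition to the optimal Q-function. With linear models for both, learning is a convex program. On exploratory data the multiplier model is statistically unnecessary, but the known way to remove it enumerates the Q-function class. We show that this cost is essentially unavoidable for sample-efficient learners.

For every discount factor and all $c\ge1$ and $\delta\in(0,1)$, we construct MDPs whose soft or vanilla Q-function is linear in $d$ features. Coverage, the number of actions, the temperature and the target accuracy are independent of $d$, so $O(d)$ samples suffice. Nevertheless, every statistical query algorithm with tolerance $d^{-c}$ needs $2^{d^{1-\delta}}$ queries. Under the conjectured hardness of noisy $k$-XOR, two variants give lower bounds for all algorithms with $d^c$ samples. Vanilla Q-learning needs time $2^{d^{1-\delta}}$. Soft Q-learning over a linear class $\mathcal Q$ needs time $2^{(\log_2|\mathcal Q|)^{1-\delta}}$, even with online interaction.

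## 1 Introduction

An offline reinforcement learning (RL) algorithm has to work with the data it is given. Its guarantees depend on how well the data cover the MDP and on what its function classes can represent. The most basic representation condition is realizability of the optimal Q-function. Classical analyses add Bellman completeness, which is much stronger.

Uehara, Kallus, Lee and Sun (2023) replace completeness by realizability of one more function, a Lagrange multiplier $l^\star_\alpha$ associated with the soft Q-function $q^\star_\alpha$. Their algorithms, MSQP and MQP, solve

$$\min_{q\in\mathcal Q}\max_{l\in\mathcal L}\ \mathbb E_n\big[q^2(s,a)/2+\{r+\gamma\Omega_\alpha q(s')-q(s,a)\}\,l(s,a)\big],\tag{1}$$

where $\Omega_\alpha$ is the soft maximum at temperature $\alpha\ge0$ and the functions in $\mathcal L$ are nonnegative. The objective is convex in $q$ and linear in $l$. With linear models, it is therefore efficient in both samples and time.

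The multiplier is a density ratio that depends on the unknown optimal policy, so it is difficult to model. Can it be dropped when the data are good enough? Statistically, it can. The Batch Value-Function Tournament (BVFT) of Xie and Jiang (2021) needs only realizability and exploratory data. For a $d$-dimensional linear class, with the other parameters fixed, it uses $\tilde O(d)$ samples. However, it runs in time $2^{\tilde O(d)}$.

We show that no fixed polynomial amount of data substantially reduces this running time. Our contributions are as follows; see also Table 1.

1. **Unconditional bounds.** Any statistical query (SQ) algorithm with tolerance $d^{-c}$ needs $2^{d^{1-\delta}}$ queries to find a $1/32$-optimal policy. This holds for vanilla Q-functions and at small constant temperatures. At $\alpha=0$, any linear multiplier model for these MDPs must have dimension at least $d^c$.
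2. **Bounds for all algorithms.** Under the noisy XOR assumption, learners with $d^c$ samples need time $2^{d^{1-\delta}}$. A second reduction gives a nearly exhaustive lower bound in terms of $|\mathcal Q|$. It allows constant temperature, logged trajectories and online interaction.

**Table 1.** Dependence on $d$ when $q^\star_\alpha$ is linear.

| | Additional conditions | Data | Computation |
|---|---|---|---|
| Uehara et al. (2023) | Linear $l^\star_\alpha$, partial coverage | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| Xie and Jiang (2021) | Exploratory data | $\tilde O(d)$ | $2^{\tilde O(d)}$ |
| Theorem 1 (SQ) | Exploratory data, soft or vanilla | Tolerance $d^{-c}$ | $\ge2^{d^{1-\delta}}$ |
| Theorem 3 (XOR) | Exploratory data, vanilla | $d^c$ | $\ge2^{d^{1-\delta}}$ |
| Theorem 4 (XOR) | Exploratory data and online access, soft or vanilla | $d^c$ | $\ge2^{(\log_2\lvert\mathcal Q\rvert)^{1-\delta}}$ |

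### 1.1 Related Works

**Offline RL without Bellman completeness.** Zhan et al. (2022), Chen and Jiang (2022) and Liu et al. (2026) obtain guarantees from a value model and a density-ratio model. Van der Laan and Kallus (2026) stabilize soft fitted Q-iteration using estimated occupancy ratios. The lower bounds of Wang et al. (2021) and Foster et al. (2022) are information-theoretic and use weaker coverage. Our instances are statistically easy.

**Computational hardness in RL.** Kane et al. (2022, 2023) prove hardness of online RL with linear optimal values. Their stronger bound is $\exp(\tilde\Omega(d^{1/4}))$ under the randomized exponential time hypothesis. In those MDPs the horizon grows with $d$, and rewarding states are hard to reach. Golowich et al. (2024) also locate the difficulty in exploration. Here the discount factor is any fixed number, and the data cover every policy.

**Planted constraint satisfaction.** Our SQ argument follows the approach of Feldman et al. (2018). Hiding a signal by removing its low-degree part is a familiar method (Dachman-Soled et al., 2015; Diakonikolas et al., 2017). Daniely et al. (2013) use random constraints to prove trade-offs between data and time in supervised learning. Our simulation of key-dependent transitions is analogous to the key-dependent encryption of Applebaum et al. (2009). Our contribution is to make such hidden signals satisfy the Bellman equation exactly, with a linear Q-function and bounded coverage.

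## 2 Preliminaries

Consider a finite MDP with discount factor $\gamma\in(0,1)$, rewards in $[0,1]$ and initial distribution $\mu_0$. Put $H=(1-\gamma)^{-1}$. The data are $n$ independent tuples $(s,a,r,s')$ with $s\sim P_b$ and $a\sim\pi_b$. Throughout, $\pi_b$ is uniform on the action set $\mathcal A$.

Let $J(\pi)$ be the discounted return. Let $J_\alpha(\pi)$ be the return after subtracting $\alpha\,\mathrm{KL}(\pi\|\pi_b)$ at each step, and let $\pi^\star_\alpha$ maximize it. Define

$$\Omega_\alpha q(s)=\alpha\ln\mathbb E_{a\sim\pi_b}e^{q(s,a)/\alpha},\qquad \Omega_0q(s)=\max_aq(s,a).$$

The function $q^\star_\alpha$ is the unique fixed point of $\mathcal Tq(s,a)=\mathbb E[r+\gamma\Omega_\alpha q(s')\mid s,a]$. It takes values in $[0,H]$.

**Assumption 1 (Linear realizability).** The learner knows features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a finite class $\mathcal Q$ of $[0,H]$-valued functions $\langle\theta,\phi\rangle$ that contains $q^\star_\alpha$.

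All our instances have efficiently computable features with $\|\phi\|_1\le3$ and $\|\theta\|_\infty\le H$.

**Assumption 2 (Exploratory data).** We have $\mu_0\le C_{\mathcal S}P_b$ and $P(\cdot\mid s,a)\le C_{\mathcal S}P_b$ for all $(s,a)$. Write $C=C_{\mathcal S}|\mathcal A|$.

This is the condition of Xie and Jiang (2021). It bounds all the coverage coefficients of Uehara et al. (2023) by $C$.

Call a policy **$\epsilon$-good** if $J(\pi)\ge J_\alpha(\pi^\star_\alpha)-\epsilon$. A policy that is $\epsilon$-optimal for either $J$ or $J_\alpha$ is $\epsilon$-good, so our lower bounds apply to both objectives. A learner **succeeds** on a family if, on every member, it returns an $\epsilon$-good policy with probability at least $2/3$. Its running time includes the time needed to sample one action from that policy.

An **SQ algorithm** (Kearns, 1998) submits functions $\psi(s,a,r,s')\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$, called the tolerance.

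**Notation.** A *key* is a vector $y\in\{\pm1\}^D$. A *literal* is a pair $(i,\sigma)\in[D]\times\{\pm1\}$, and its *value* is $\sigma y_i$. The learner sees literals but not their values. For every key, independent uniform literals have independent uniform values. Densities are relative to the uniform distribution. For a sign vector $w$, $z(w)$ is the average of its entries, and $\circ$ is the entrywise product. Norms and inner products of functions on $\mathcal S\times\mathcal A$ are taken under the data distribution.

## 3 Exhaustive Search

The following simple variant of BVFT covers every temperature. We include it as the benchmark for our lower bounds.

**Proposition 1.** Under Assumptions 1 and 2, a policy that is $\epsilon$-optimal for $J_\alpha$ can be found with $|\mathcal Q|^2\,\mathrm{poly}(C,H,1/\epsilon)$ nonadaptive queries of tolerance $\epsilon/(12C^2H^3)$. In particular, $\mathrm{poly}(C,H,1/\epsilon)\ln(2|\mathcal Q|)$ samples suffice.

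## 4 Hard Instances

An average of many signs is typically close to zero, but a maximizing action can push it close to one. We exploit this difference by splitting the average into a uniformly small part and a part of high Fourier degree.

Fix $\rho=1/2$, an odd integer $k\ge3$, and $K=3k^2$.

**Lemma 1 (Splitting).** Let $p\in\{1,2\}$ and $\omega\in(0,1)$. For all sufficiently large $m$, we can write $z^p=f+h$ on $\{\pm1\}^m$, where $|f|\le\omega$, $|h|\le2$, and $h$ has no Fourier terms of degree below $K$. If $p=1$, both functions are odd. If $p=2$, flipping one coordinate changes $f$ by at most $\omega/m$.

We put $h$ in the reward and encode $f$ in parities of the next state. The soft maximum reads these parities with attenuation of order $1/k$. Since $f$ is small, we can rescale it to undo both this attenuation and the discount.

### 4.1 The Linear Instance

Apply Lemma 1 with $p=1$, $\omega=\gamma\rho/(2k)$ and $m=kM$ for a large integer $M$.

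A state consists of $m$ literals, arranged in $M$ groups of size $k$. Write $v\in\{\pm1\}^m$ for their values and $\chi_g(v)$ for the product over group $g$. The actions are the vectors $a\in\{\pm1\}^m$ with $\chi_g(a)=1$ for every $g$. Put $w=a\circ v$. Both $P_b$ and $\mu_0$ are uniform.

Let $u=1/8$ and $0\le\alpha\le\alpha_0:=u/(12Hm\ln k)$. Define

$$G=\frac{\operatorname{artanh}(\tanh^k\beta)}{k\beta},\qquad\beta=\frac u{m\alpha},$$

with $G=1/k$ when $\alpha=0$. Given $(s,a)$, draw the reward and the next state independently:

$$r\sim\mathrm{Bernoulli}\big(\tfrac12+uh(w)\big),\qquad s'\text{ has density }\prod_{g=1}^M\{1+t\,\chi_g(v')\},\quad t=\frac{f(w)}{\gamma G}.\tag{2}$$

**Lemma 2.** These distributions are valid, and Assumption 2 holds with $C_{\mathcal S}=2^M$. For a constant $\bar q$ independent of $y$,

$$q^\star_\alpha(s,a)=\bar q+u\,z(w).$$

This function is linear in $(1,y)$, so Assumption 1 holds with $d=D+1$ and $|\mathcal Q|=2^D$.

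### 4.2 The Cubic Instance

In (2), the transition depends nonlinearly on the current values, which obstructs a direct simulation from noisy parities. Our second instance moves this nonlinearity into the maximization over actions.

Apply Lemma 1 on $M\ge1/\omega$ coordinates, with $p=2$ and $\omega=\gamma\rho^3/(16k)$. Let $T_\rho g(w)=\mathbb E\,g(b)$, where the signs $b_j$ are independent with means $\rho w_j$. Put $\tilde h=\rho^{-2}T_\rho h$ and

$$\Phi(b,b')=\frac{z(b)}{\gamma\rho^3}\Big\{f(b')-\frac{1-\rho^2}M\Big\},\qquad b,b'\in\{\pm1\}^M.$$

A state has two blocks:

- The *carrier block* has $m=2M(k-1)$ literals in $2M$ groups of size $k-1$. Its values are $v$, and its group products are $\chi(v)\in\{\pm1\}^{2M}$.
- The *fresh block* has $M$ literals, with values $\tilde v$.

An action is any $(a,\tilde a)\in\{\pm1\}^N$, where $N=m+M$. Put $w=a\circ v$ and $\tilde w=\tilde a\circ\tilde v$. Again $P_b$ and $\mu_0$ are uniform.

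A group *encodes* a sign $x$ if it has density $1+\rho x\chi_g$. The next state is built from independent pieces. Each of its first $M$ groups encodes an independently and uniformly chosen entry of $w$. Group $M+j$ encodes $\tilde w_j$. Its fresh block is uniform.

Let $u=\rho^2(\rho/2)^M/8$. Independently of the next state, the reward is Bernoulli with mean

$$\tfrac12+u\{z(w)\tilde h(\tilde w)+\Phi_\alpha(\chi(a))\},\tag{3}$$

where $\Phi_\alpha$ is supplied by the next lemma.

**Lemma 3.** There is $\alpha_0>0$, independent of $D$, with the following property. For every $\alpha\in[0,\alpha_0]$, there are a function $\Phi_\alpha$ with $|\Phi_\alpha|\le1$ and a constant $\bar q$, both independent of $D$ and $y$, such that

$$q^\star_\alpha(s,(a,\tilde a))=\bar q+u\{z(w)z(\tilde w)^2+\Phi_\alpha(\chi(a))\}.$$

The key enters linearly through $y^{\otimes3}$. Hence Assumptions 1 and 2 hold with $d=D^3+2$, $|\mathcal Q|=2^D$ and $C_{\mathcal S}=4^M$.

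**Remark 1 (Margin).** In both instances, $q^\star_\alpha$ ranges over a finite set independent of $D$. Every nonzero action gap is therefore bounded below by a constant. At $\alpha=0$, the soft margin condition of Uehara et al. (2023) holds with infinite exponent.

## 5 Unconditional Lower Bounds

In this section and the next, fix $\gamma\in(0,1)$, $c\ge1$ and $\delta\in(0,1)$.

**Theorem 1 (SQ lower bound).** Consider the linear instance with an odd $k>2c/\delta$ and any $\alpha\in[0,\alpha_0]$. For all large $d$, every SQ algorithm of tolerance $d^{-c}$ that succeeds with $\epsilon=1/32$ makes at least $2^{d^{1-\delta}}$ queries.

The proof has two parts. A fixed query is uninformative for all but an exponentially small fraction of keys. A good policy, on the other hand, must be correlated with the key.

By Proposition 1, $O(4^d)$ queries of *constant* tolerance solve the same instances. Improving the tolerance to $d^{-c}$ thus leaves the exponent of $d$ almost unchanged.

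**Remark 2 (The data are a planted CSP).** Conditional on $r=1$, the literals $(a\circ s,s')$ have density $\{1+2uh(w)\}\prod_g\{1+t\chi_g(v')\}$. This density is positive and $(k-1)$-wise uniform. Since $f$ and $h$ are odd functions and $k$ is odd, negating every literal gives the law conditional on $r=0$. The dataset is therefore equivalent to a planted constraint satisfaction instance in the sense of Feldman et al. (2018).

We next ask whether a richer linear class $\mathcal L$ in (1) could help. Let $P^\star$ be the state-action transition operator of an optimal policy. The multiplier at $\alpha=0$ is characterized by

$$\langle l^\star,(I-\gamma P^\star)q\rangle=\langle q^\star_0,q\rangle\quad\text{for all }q.\tag{4}$$

**Theorem 2 (Dimension of multiplier models).** In the setting of Theorem 1 with $\alpha=0$ and large $d$, any linear space that contains $l^\star$ for at least half of the keys has dimension at least $d^c$.

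A nonlinear class with $2^D$ members contains all these multipliers. They are statistically inexpensive to represent, but they admit no small linear representation.

## 6 Lower Bounds for All Algorithms

A *noisy $k$-XOR sample* consists of independent uniform indices $i_1,\dots,i_k\in[D]$ and the label $e\,y_{i_1}\cdots y_{i_k}$. Here $e$ is an independent sign with mean $\rho$, and the key is uniform and shared by all samples.

**Assumption 3 (Noisy XOR).** For all $c'\ge1$ and $\delta'\in(0,1)$, there is an odd $k\ge3$ with the following property. No randomized algorithm with $D^{c'}$ samples and time $2^{D^{1-\delta'}}$ distinguishes noisy $k$-XOR labels from uniform labels with advantage $1/\ln^2D$ for all large $D$.

This is a quantitative form of a much-studied conjecture (Feige, 2002; Alekhnovich, 2003). With $D^{c'}$ samples, the spectral algorithms of Raghavendra et al. (2017) take time $\exp\tilde O(D^{1-2(c'-1)/(k-2)})$. Kothari et al. (2017) prove matching sum-of-squares lower bounds. Assumption 3 asks only that the optimal exponent tend to one as $k$ grows.

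**Theorem 3 (Vanilla Q-functions).** Suppose Assumption 3 holds. There is a family satisfying Assumptions 1 and 2 with $\alpha=0$, constant $|\mathcal A|$, $C=O(\ln d)$ and $|\mathcal Q|\le2^d$, and a constant $\epsilon>0$, such that no learner with $d^c$ samples and time $2^{d^{1-\delta}}$ succeeds for all large $d$.

We prove this by unrolling the linear instance into $O(\ln d)$ layers with independent keys. The keys are then removed from the data one at a time.

For the last theorem, the learner has *online access*: at each step, it may act in its current state or restart from $\mu_0$. This includes independent offline transitions and logged trajectories. It does not allow resets to a chosen state.

**Theorem 4 (Soft Q-functions and online access).** Suppose Assumption 3 holds. For a suitable $k$, consider the cubic instance with any rational $\alpha\in[0,\alpha_0]$ and with $\epsilon=u/12$. No learner with $d^c$ steps of online access and time $2^{(\log_2|\mathcal Q|)^{1-\delta}}$ succeeds for all large $d$.

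Here $\log_2|\mathcal Q|=\Theta(d^{1/3})$. Both reductions have polynomial overhead, so a weaker time bound in Assumption 3 gives a correspondingly weaker lower bound.

**Remark 3 (Scope).** The constants $|\mathcal A|$ and $1/\alpha_0$, and $1/\epsilon$ in Theorems 3 and 4, depend on $(\gamma,c,\delta)$ and are large. Each family has polynomially many states, with an exponent greater than $c$. Tabular methods solve it when given enough data, so the restriction on samples is needed. The theorems apply to any learner whose sample complexity is a fixed polynomial in the problem parameters.

## 7 Conclusions

A linear model of the Lagrange multiplier can be statistically redundant and still give an exponential saving in computation. Without it, sample-efficient learning requires nearly exhaustive search, unconditionally for SQ algorithms and under noisy XOR for all algorithms. Small constant temperatures, a margin and a small discount factor do not remove the obstacle. It remains open whether noisy XOR implies the exponent $d^{1-\delta}$ at constant positive temperature, where Theorem 4 gives $d^{1/3-\delta}$.

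## A Proof in Section 3

The regularized performance difference identity is

$$J_\alpha(\pi^\star_\alpha)-J_\alpha(\pi)=\mathbb E_\pi\sum_{j\ge0}\gamma^j\big[\Omega_\alpha q^\star_\alpha-\langle\pi,q^\star_\alpha\rangle+\alpha\,\mathrm{KL}(\pi\|\pi_b)\big](s_j),\tag{5}$$

where $\langle\pi,q\rangle(s)=\sum_a\pi(a\mid s)q(s,a)$. It follows by telescoping the Bellman equation. Each bracket is nonnegative, because $\Omega_\alpha q=\max_\pi\{\langle\pi,q\rangle-\alpha\mathrm{KL}(\pi\|\pi_b)\}$. Since $0\le J-J_\alpha\le\alpha H\ln|\mathcal A|$, every $\epsilon$-good policy satisfies

$$\mathbb E_{s\sim\mu_0,a\sim\pi}[\Omega_\alpha q^\star_\alpha(s)-q^\star_\alpha(s,a)]\le\epsilon+\alpha H\ln|\mathcal A|.\tag{6}$$

**Proof of Proposition 1.** Put $\iota=\epsilon/(12C^2H^2)$. For $q,q'\in\mathcal Q$ and $t\in\{0,\iota,\dots,\lceil H/\iota\rceil\iota\}$, estimate to accuracy $\iota$ the moment

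$$\mathbb E\big[\operatorname{sgn}(q-q')\,\mathbf 1\{|q-q'|>t\}\,\{q(s,a)-r-\gamma\Omega_\alpha q(s')\}\big].$$

The integrand is bounded by $H$. Choose any $q$ whose estimates are all at most $\iota$. The function $q^\star_\alpha$ qualifies.

For the chosen $q$, let $\Delta=q-q^\star_\alpha$ and $e(t)=\mathbb E(|\Delta|-t)_+$. We have

$$|\Omega_\alpha q-\Omega_\alpha q^\star_\alpha|\le\max_a|\Delta|\le t+\sum_a(|\Delta|-t)_+,$$

so $|\mathcal Tq-q^\star_\alpha|\le\gamma\{t+Ce(t)\}$. Take the first grid point with $(1-\gamma)t\ge Ce(t)$. At this point, the moment for $q'=q^\star_\alpha$ is at least

$$e(t)+\Pr(|\Delta|>t)\{(1-\gamma)t-\gamma Ce(t)\}\ge e(t).$$

Thus $e(t)\le2\iota$. Since $e$ is 1-Lipschitz, minimality gives $t\le\iota+3CH\iota$. Therefore $\|\Delta\|_1\le t+e(t)\le6CH\iota$.

For the soft-greedy policy of $q$, each bracket in (5) is at most $2\max_a|\Delta|$. Its regret is at most $2CH\|\Delta\|_1\le\epsilon$. Hoeffding's inequality and a union bound give the sample size. ∎

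## B Proofs in Section 4

### B.1 Proof of Lemma 1

Let $\bar z$ be $z$ clipped to $[-\omega/8,\omega/8]$, and put $e=z^p-\bar z^p$. Hoeffding's inequality gives $\mathbb E|e|\le2\exp(-\omega^2m/128)$. Let $e^{<K}$ be the part of $e$ of Fourier degree below $K$. For large $m$,

$$\|e^{<K}\|_\infty\le2m^K\exp(-\omega^2m/128)\le\omega/(4m).$$

Set $f=\bar z^p+e^{<K}$ and $h=e-e^{<K}$. The size, degree and oddness claims follow. A flip changes $\bar z^2$ by at most $\omega/(2m)$, and it changes $e^{<K}$ by at most the same amount. ∎

### B.2 Proof of Lemma 2

Let $q=\bar q+uz(w)$. We claim that

$$\Omega_\alpha q(s)=\bar q+\lambda+\frac{uG}M\sum_g\chi_g(v)\tag{7}$$

for a constant $\lambda$ independent of $y$.

At $\alpha=0$, the maximum of $\sum_{j\in g}a_jv_j$ is $k-1+\chi_g(v)$. This gives (7) with $\lambda=u(1-1/k)$.

At $\alpha>0$, the expectation over actions factors over groups, and

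$$\mathbb E_a\exp\Big(\beta\sum_{j\in g}a_jv_j\Big)=\cosh^k\beta+\chi_g(v)\sinh^k\beta.$$

Its logarithm is a constant plus $\chi_g(v)\operatorname{artanh}(\tanh^k\beta)$, which proves (7). Averaging (7) over uniform states and using $\Omega_\alpha q\ge\Omega_0q-\alpha\ln|\mathcal A|$ gives

$$\lambda\ge u(1-1/k)-\alpha m\ln2.\tag{8}$$

Next, the inequality $\tanh(kx)\le k\tanh x$ for $x\ge0$ yields

$$\operatorname{artanh}(\tanh^k\beta)=-\tfrac12\ln\tanh\big(k\operatorname{artanh}e^{-2\beta}\big)\ge\beta-\tfrac12\ln k.$$

Since $\beta\ge\ln k$, we have $G\ge1/(2k)$ and $|t|\le\rho$. The transition density is therefore positive and at most $2^M$. The reward mean lies in $[1/4,3/4]$.

Under (2), $\mathbb E\chi_g(v')=t$. Hence

$$\mathcal Tq=\tfrac12+uh(w)+\gamma(\bar q+\lambda)+uf(w).$$

This equals $q$ when $\bar q=H(1/2+\gamma\lambda)$. ∎

### B.3 Proof of Lemma 3

**First step: properties of $\Phi$.** By Lemma 1 and $1/M\le\omega$, we have $|\Phi|\le1/(8k)$. Flipping one argument changes $\Phi$ by at most

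$$\frac{4\omega}{\gamma\rho^3M}=\frac1{4kM}\le\frac1{2m}.\tag{9}$$

The next state's group products are independent. The first $M$ have mean $\rho z(w)$, and the others have means $\rho\tilde w_j$. Since $T_\rho(z^2)=\rho^2z^2+(1-\rho^2)/M$,

$$\gamma\,\mathbb E[\Phi(\chi(v'))\mid s,a,\tilde a]=z(w)\{z(\tilde w)^2-\tilde h(\tilde w)\}.\tag{10}$$

**Second step: the soft maximum.** Write $F=z(w)z(\tilde w)^2$, and let $|\cdot|_-$ count negative entries. Considering the two signs of $z(w)$ gives

$$F\le1-|w|_-/m\le1-|\chi(w)|_-/m.\tag{11}$$

Let $q=\bar q+u\{F+\Phi_\alpha(\chi(a))\}$. We choose $\Phi_\alpha$ so that

$$\Omega_\alpha q(s)=\bar q+\lambda+u\Phi(\chi(v)),\qquad\lambda\ge u-\alpha N\ln2.\tag{12}$$

At $\alpha=0$, take $\Phi_0=\Phi$. Since $\chi(a)=\chi(w)\circ\chi(v)$, (9) and (11) show that $(a,\tilde a)=(v,\tilde v)$ is optimal. Thus (12) holds with $\lambda=u$.

At $\alpha>0$, define

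$$\kappa(\eta)=\sum_{(w,\tilde w):\,\chi(w)=\eta}e^{uF/\alpha},\qquad\eta\in\{\pm1\}^{2M}.$$

Let $B$ be the matrix indexed by $\{\pm1\}^{2M}$ with zero diagonal and

$$B(b,\eta\circ b)=\frac{\kappa(\eta)}{\kappa(\mathbf 1)}\exp\Big(\frac u\alpha\{\Phi(\eta\circ b)-\Phi(b)\}\Big),\qquad\eta\ne\mathbf 1.$$

We have $\kappa(\mathbf 1)\ge e^{u/\alpha}$. By (9) and (11), every row sum is at most $4^Ne^{-u/(2m\alpha)}$. Choose $\alpha_0\le u/(36HN)$ so that this is at most $1/3$ for $\alpha\le\alpha_0$.

The Neumann series then shows that $\zeta=(I+B)^{-1}\mathbf 1$ has entries in $[1/2,3/2]$. Set $\Phi_\alpha=\Phi+(\alpha/u)\ln\zeta$, so that $|\Phi_\alpha-\Phi|\le(\alpha/u)\ln2$ and $|\Phi_\alpha|\le1$. With $b=\chi(v)$,

$$\sum_{a,\tilde a}e^{(q-\bar q)/\alpha}=\kappa(\mathbf 1)e^{u\Phi(b)/\alpha}\,[(I+B)\zeta](b)=\kappa(\mathbf 1)e^{u\Phi(b)/\alpha}.$$

This is (12) with $\lambda=\alpha\ln(2^{-N}\kappa(\mathbf 1))$.

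**Third step: the Bellman equation.** Since $|\tilde h|\le2\rho^{-2}$, the mean (3) lies in $[0,1]$. Combining (3), (10) and (12) gives $\mathcal Tq=q$ for $\bar q=H(1/2+\gamma\lambda)$. ∎

## C Proofs in Section 5

We use Khintchine's inequality in the form $\mathbb E\,z(y)^j\le(j/D)^{j/2}$, for even $j$ and uniform $y$.

### C.1 Proof of Theorem 1

**First step: one query.** Let $\mathbb E_0$ denote expectation when $s,a,r,s'$ are independent and uniform. Relative to this law, the data have density

$$\{1+2u(2r-1)h(w)\}\prod_g\{1+t\chi_g(v')\}.$$

For fixed $(a,r)$, this is a nonnegative function of the $2m$ values with mean one. Its Fourier coefficients are therefore bounded by one. Every nonconstant term either contains a whole group of $v'$ or comes from $h$. It thus has degree at least $k$.

Fix a query $\psi$, and let $\mathbb E_y\psi$ be its expectation under key $y$. In each Fourier term, average over everything except the indices of its literals. This expresses $\mathbb E_y\psi-\mathbb E_0\psi$ as a sum of at most $4^m$ functions

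$$U(y)=\mathbb E_{i\in[D]^j}\big[W(i)\,y_{i_1}\cdots y_{i_j}\big],\qquad j\ge k,\quad|W|\le1.$$

Every monomial in a uniform key has expectation zero or one. Expanding an even power $p$ therefore gives

$$\mathbb E\,U^p\le\mathbb E\,z(y)^{jp}\le\mathbb E\,z(y)^{kp}\le(kp/D)^{kp/2}.$$

By Minkowski's and Markov's inequalities,

$$\Pr_y(|\mathbb E_y\psi-\mathbb E_0\psi|>\tau)\le e^{-p}\quad\text{if}\quad p\le\frac Dk\Big(\frac\tau{e\,4^m}\Big)^{2/k}.\tag{13}$$

For $\tau=d^{-c}$, $k>2c/\delta$ and large $d$, we can take an even $p\ge d^{1-\delta}+1$.

**Second step: good policies reveal the key.** For a policy $\pi$, define

$$x_\pi=\mathbb E_{s\sim\mu_0,a\sim\pi}\Big[\frac1m\sum_{j=1}^ma_j\sigma_j\mathbf e_{i_j}\Big]\in\mathbb R^D,\tag{14}$$

where $\mathbf e_i$ is a standard basis vector. Then $\|x_\pi\|_\infty\le1/D$ and $\mathbb E\,z(w)=\langle x_\pi,y\rangle$. By (6)–(8) and the choice of $\alpha_0$, a $(u/4)$-good policy satisfies

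$$\langle x_\pi,y\rangle\ge\tfrac23-\tfrac1{12}-\tfrac1{12}-\tfrac14=\tfrac14.$$

For a fixed policy, Chebyshev's inequality bounds the fraction of such keys by $16/D$.

**Third step: the oracle.** Answer each query by $\mathbb E_0\psi$ whenever that answer is legal, and truthfully otherwise. Fix the algorithm's random bits. Its run on the answers $\mathbb E_0\psi$ determines at most $T$ queries and one policy, all independent of $y$. By (13), the actual run differs for at most a fraction $Te^{-p}$ of keys.

The average success probability is thus at most $Te^{-p}+16/D$. For $D\ge96$, success forces $T\ge e^p/2\ge2^{d^{1-\delta}}$. ∎

### C.2 Proof of Theorem 2

Write $h_y(s,a)=h(w)$. The Bellman equation gives $(I-\gamma P^\star)(q^\star_0-H/2)=uh_y$. Since $\bar q\ge H/2$, (4) implies

$$u\langle l^\star,h_y\rangle=\bar q(\bar q-H/2)+u^2/m\ge u^2/m.$$

Solving (4) by the Neumann series and using Assumption 2 gives $0\le l^\star\le CH^2$. Let $\Pi$ be the orthogonal projection onto a space of dimension $d'$. If that space contains $l^\star$, then $\|\Pi h_y\|_2\ge u/(mCH^2)$.

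For independent keys $y,y'$,

$$|\langle h_y,h_{y'}\rangle|=\Big|\sum_S\hat h(S)^2z(y\circ y')^{|S|}\Big|\le4|z(y\circ y')|^K.$$

Let $\Gamma$ be the average of $h_y\otimes h_y$ over keys. Then $\|\Gamma\|_{\mathrm{HS}}^2=\mathbb E\langle h_y,h_{y'}\rangle^2\le16(2K/D)^K$. Consequently,

$$\frac12\Big(\frac u{mCH^2}\Big)^2\le\mathbb E\|\Pi h_y\|_2^2=\operatorname{tr}(\Pi\Gamma)\le4d'(2K/D)^{K/2}.$$

The claim follows because $K/2>c$. ∎

## D Proofs in Section 6

Both proofs use Lemma 4 in Appendix E. All constants in the constructions are computable. We sample the corresponding probabilities to $D$ bits of precision, which changes the simulations negligibly.

Each simulated transition uses $O(D)$ XOR samples in expectation. We stop a simulation of $n$ transitions after $D^2n$ samples. By Markov's inequality, this adds failure probability $O(1/D)$. We also stop the learner and its policy if they exceed their time limit.

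### D.1 Proof of Theorem 3

Take $k$ from Assumption 3 with $c'=c+3$ and $\delta'=\delta/2$.

**First step: the layered MDP.** Use $m,M,f,h,\mathcal A$ from Section 4.1. Put $L=\lceil(c+2)\log_2D\rceil$ and $u_\ell=2^{-\ell}(\rho/2)^m/4$. There is an initial root, an absorbing state with reward zero, and $L$ copies of the state space. Layer $\ell$ has its own key $y^\ell$. The root has a secret sign $\xi$.

To *enter a layer with bias $t$* means to draw a state with density $\prod_g(1+t\chi_g)$ under that layer's key. Rewards are Bernoulli and conditionally independent of transitions:

| State | Reward mean | Transition |
|---|---|---|
| Root | $1/2$ | Layer 1 with bias $\rho\xi a_1$ |
| Layer $\ell<L$ | $1/2+u_\ell h(w)$ | Layer $\ell+1$ with bias $2kf(w)/\gamma$ |
| Layer $L$ | $1/2+u_Lz(w)$ | Absorbing state |

All biases have magnitude at most $\rho$. Let $P_b$ choose one of these $L+2$ components uniformly, and then a uniform state within it. Assumption 2 holds with $C_{\mathcal S}=2^M(L+2)$.

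Backward induction using (7) gives

$$q^\star_0=\bar q_\ell+u_\ell z(w)\ \text{ on layer }\ell,\qquad q^\star_0(\text{root},a)=\bar q_0+\gamma u_1\rho\,\xi a_1/k.$$

The constants $\bar q_\ell$ do not depend on the secrets. Assumption 1 holds with $d=LD+L+2$ and $|\mathcal Q|=2^{LD+1}$.

Set $\epsilon=\gamma u_1\rho/(2k)$. By (6), an $\epsilon$-good policy has $\mathbb E[\xi a_1]\ge1/2$ at the root. A successful learner therefore recovers $\xi$ with probability at least $2/3-o(1)$, by majority vote over $D$ sampled actions.

**Second step: hybrids.** Draw all secrets independently and uniformly. Replace the rewards of layer $L$ by fair coins. Since $n=d^c\le D^{c+1}$ for large $D$, this changes the dataset by at most $nu_L=o(1)$ in total variation. Call the resulting experiment $\mathsf H_L$.

For $0\le j<L$, obtain $\mathsf H_j$ by also making all entries into layers $\ell>j$ uniform, and all rewards in those layers fair. In $\mathsf H_0$, the data are independent of $\xi$.

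In $\mathsf H_j$, the key $y^j$ appears only in entries into layer $j$ and, if $j<L$, in that layer's rewards. Given XOR samples for $y^j$, choose $\xi,y^1,\dots,y^{j-1}$ ourselves. We then know each bias with which layer $j$ is entered, so Lemma 4(i) simulates those entries. Lemma 4(iii), with $g=2u_jh$, simulates a uniform current state in layer $j$ together with its reward.

True XOR labels produce $\mathsf H_j$, and uniform labels produce $\mathsf H_{j-1}$. Choose $j$ uniformly from $[L]$, run the learner, and accept if it recovers $\xi$. By telescoping, the distinguishing advantage is at least

$$\frac{1/6-o(1)}L-O(1/D)>\frac1{\ln^2D}.$$

The distinguisher uses at most $D^{c+3}$ samples and time $2^{d^{1-\delta}}\mathrm{poly}(D)\le2^{D^{1-\delta/2}}$. This contradicts Assumption 3. ∎

### D.2 Proof of Theorem 4

Take $k$ from Assumption 3 with $c'=3c+3$ and $\delta'=\delta/2$.

**First step: simulating interaction.** At a restart, draw the carrier block uniformly. After an action, generate it using Lemma 4(ii). This is possible because every entry of $w$ and $\tilde w$ is the value of a known literal.

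Generate the fresh block in one of two ways, each with probability $1/2$:

- Choose a uniform carrier position $j$. Apply Lemma 4(iii) with that literal and $g=4u\tilde h$. Once the action is chosen, multiply the resulting sign by $a_j$. Averaged over $j$, its mean is $4u\,z(w)\tilde h(\tilde w)$.
- Draw the block uniformly. Once the action is chosen, draw a sign with the known mean $4u\Phi_\alpha(\chi(a))$.

Our choice of $u$ ensures $\|g\|_\infty\le(\rho/2)^M$. If $R$ is the resulting sign, return the reward $(1+R)/2$. Its mean is (3).

The fresh block is uniform under every choice of the simulator's hidden coins and label noise. These variables are therefore independent of the history visible when the action is chosen. The next state uses new XOR samples. Hence the simulation has the correct law even for adaptive actions.

**Second step: extracting the key.** Suppose $\pi$ is $(u/12)$-good. Apply (6) and (12), using $|\Phi|\le1/24$ and $|\Phi_\alpha-\Phi|\le(\alpha/u)\ln2$. This gives

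$$u\big(\tfrac{11}{12}-\mathbb EF\big)\le\tfrac u{12}+3\alpha HN\le\tfrac u6.$$

Thus $\mathbb EF\ge3/4$. Since $F\le(1+z(w))/2$, the vector (14), formed from the carrier block, satisfies $\langle x_\pi,y\rangle\ge1/2$.

Estimate $x_\pi$ by running the policy on $D^2$ uniform states, and clip each coordinate to $[-1/D,1/D]$. The resulting $\hat x$ has expected $\ell_1$ error at most $D^{-1/2}$. Therefore $\langle\hat x,y\rangle\ge1/3$ with probability $1-o(1)$.

**Third step: distinguishing.** On $D$ new XOR samples, average the label multiplied by $\prod_{j=1}^k(D\hat x_{i_j})$. Each term lies in $[-1,1]$. For true labels and a good policy, its mean is $\rho\langle\hat x,y\rangle^k\ge\rho3^{-k}$. For uniform labels, its mean is zero whatever the learner returns.

Thresholding at $\rho3^{-k}/2$ gives advantage at least $2/3-o(1)$. We use at most $D^{3c+3}$ samples and time $2^{D^{1-\delta}}\mathrm{poly}(D)$, contradicting Assumption 3. ∎

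## E Auxiliary Lemma

**Lemma 4 (Simulation from noisy parities).** Without knowing the key, one can generate each of the following using $O(D)$ noisy $k$-XOR samples in expectation.

(i) For a known $t\in[-\rho,\rho]$, a group of $k$ literals with density $1+t\prod_jv_j$.

(ii) For a given literal with value $x$, a group of $k-1$ literals with density $1+\rho x\prod_jv_j$.

(iii) Let $g:\{\pm1\}^{m'}\to\mathbb R$ be fixed, with no Fourier terms of degree below $K$ and with $\|g\|_\infty\le(\rho/2)^{m'}$. One can generate $m'$ uniform literals and then, for one subsequently chosen $a\in\{\pm1\}^{m'}$, a sign with conditional mean $g(a\circ v)$. If a literal with value $x$ is given in advance, the mean can instead be $x\,g(a\circ v)$.

With uniform labels, (i) produces uniform literals, and (iii) produces uniform literals and an independent fair sign.

**Proof.** (i) With probability $|t|/\rho$, use the indices of one sample. Choose their signs uniformly, subject to their product being $\operatorname{sgn}(t)$ times the label. The product of the values is then $\operatorname{sgn}(t)e$, and the values are otherwise uniform. With the remaining probability, output uniform literals.

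(ii) Let the given literal be $(i,\sigma)$. Wait for a sample whose first index is $i$, which takes $D$ draws in expectation. Keep its other indices. Choose their signs uniformly, subject to their product being $\sigma$ times the label. The product of the values is $xe$.

(iii) One sample gives a noisy parity of $k$ uniform indices. Two samples with the same first index give a noisy parity of $2k-2$ uniform indices, with noise mean $\rho^2$. The numbers $k$ and $2k-2$ are coprime, so every integer at least $2k^2$ is a nonnegative integer combination of them. Multiplying labels therefore gives a noisy parity of any such length.

To include $x$, first obtain $k-1$ indices from a sample whose first index is that of the given literal. The remaining length is still at least $K-k+1\ge2k^2$.

Attach independent uniform signs to all indices, and adjust the label accordingly. For any $S\subseteq[m']$ with $|S|\ge K$, we can thus generate uniform literals and a sign of conditional mean $\rho_S\prod_{j\in S}v_j$, multiplied by $x$ if required. The factor $\rho_S\ge\rho^{m'}$ is known, and the noise is independent of the literals.

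Choose $S$ with probability $|\hat g(S)|/\rho_S$. These probabilities sum to at most one. After $a$ is chosen, multiply the sign by $\operatorname{sgn}(\hat g(S))\prod_{j\in S}a_j$. With the remaining probability, use uniform literals and a fair sign. The conditional mean is as claimed.

The statements about uniform labels follow from the same constructions. ∎
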